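\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\Rlr}{R_{\text{LR}}}
\newcommand{\Rwe}{R_{\text{W}}}
\newcommand{\Rsc}{R_{\text{S}}}

\begin{document}

\title{Limits of Higher-Order Inference for the Signal Significance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edgeworth approximations to the $p$-value of a signal in a mixture with known background depend on the signal shape only through a few moments. We determine how accurate they can be made. For a sample of size $n$, let the signal-to-background ratio lie within $n^{-\theta}$ of a fixed bounded and regular one, as happens when a smooth template is binned or tabulated. On a fixed compact interval of positive thresholds, the worst-case error of a sufficiently long expansion has exact order $n^{-1/2-\theta}$ for the score and expected Wald statistics. For the likelihood ratio (LR) statistic the order is the same when $\theta\le1/2$, and is $n^{-1/4-3\theta/2}$ otherwise. No formula based on finitely many moments has a better rate. Third-order accuracy therefore holds uniformly if and only if $\theta\ge1$ for score and Wald, and $\theta\ge5/6$ for LR. On a flat background, it holds for every non-constant signal density of H\"older exponent $\beta$ if and only if $\beta\ge1/2$ and $\beta\ge5/11$, respectively. This advantage of LR comes from the curvature of its rejection boundary.
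\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A discovery claim in particle physics rests on a tail probability that is expensive to simulate, so analytic approximations are widely used. In the simplest setting, independent events $x_1,\dots,x_n$ are fitted to the density
\begin{equation}\label{eq:model}
p(x|\alpha)=\alpha s(x)+(1-\alpha)b(x),
\end{equation}
with known signal template $s$ and background $b$, and one tests $\mathcal H_0:\alpha=0$ against $\mathcal H_1:\alpha>0$.

Volobouev and Trindade~\cite{vt} computed formal Edgeworth expansions for this test. Their third-order formulae have nominal error $O(n^{-3/2})$ and involve just two functionals of the model, $\gamma$ and $\rho$. One more functional gives a fourth-order formula for the likelihood ratio (LR). For a Gaussian signal on a flat background, their simulations at $5\sigma$ support the formulae for the score, expected Wald, and LR statistics. LR is the closest to normal, which they relate to a theorem of Mykland~\cite{mykland} on its cumulants.

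We ask how far this programme can be carried for these three statistics. Templates used in practice are seldom exact analytic curves: they are histograms, tables, or interpolants that follow a smooth shape to some tolerance. We find the exact order of accuracy that such a tolerance permits. The lower bound comes from a template that shares any prescribed number of moments with the smooth shape and nevertheless has different $p$-values. The matching upper bound is attained by the Edgeworth expansion itself. The same construction gives a fixed, positive, continuous signal density for which third-order accuracy fails.

In the statistics literature, expansions for smooth functions of sample means are justified under Cram\'er's condition~\cite{bg}. For sums of lattice variables they acquire an error of order $n^{-1/2}$~\cite{esseen}. Intermediate cases for sums are studied in~\cite{bhw,dh}. The closest results to ours use the weak Cram\'er condition of Angst and Poly~\cite{ap}, under which the characteristic function is bounded by $1-c|t|^{-p}$ for large $|t|$. They obtain an error $O(n^{-k/2})$ when $k/2<1/2+1/p$. Song~\cite{song} made this uniform and applied it to a Studentized statistic. Our setting corresponds to $p=1/\theta$, and our upper bound for score and Wald is essentially the endpoint case of these results. The bound for LR goes beyond the exponent $1/2+1/p$ whenever $p<2$.

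It is known that a nonlinear statistic can soften discreteness. Esseen~\cite{esseen} exploited the curvature of spheres, and G\"otze and van Zwet~\cite{gvz} computed the damped oscillatory term for a self-normalized sum of lattice variables. Pace, Salvan, and Ventura~\cite{psv} reported that rounding has little effect on higher-order likelihood procedures. To our knowledge, neither the sharp rate for LR nor the lower bounds below have been obtained before.

Section~\ref{sec:results} defines the statistics and states the results. The upper bounds are proved in section~\ref{sec:upper}, and the extremal templates are built in section~\ref{sec:example}. A discussion follows, and three supporting calculations are placed in appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Higher-Order Approximations and Their Limits}\label{sec:results}

All probabilities are computed under $\mathcal H_0$, and $s$ is always bounded by a multiple of $b$. Put
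\[
Y=\frac{s(x)}{b(x)}-1,\qquad \mu_j=\E Y^j,\qquad v=\sqrt{\mu_2},\qquad \eps=n^{-1/2}.
\]
Then $\mu_1=0$, and the parameters of~\cite{vt} are $\gamma=\mu_3/v^3$ and $\rho=\mu_4/v^4$. With $\alpha=\eps z$, the log-likelihood ratio is
\[
L(z)=\sum_{i=1}^n\log(1+\eps zY_i).
\]
Let $\hat z$ be its maximizer, and write $Z=\eps\sum Y_i$ and $m_j=n^{-1}\sum Y_i^j$. Table~\ref{tab:stats} defines the signed statistics and assigns an exponent $\eta(\theta)$ to each. On the exponentially unlikely event that $\hat z$ does not exist, the statistics may be defined arbitrarily.

\begin{table}[tbh]
\caption{The three signed statistics and their accuracy exponents.}\label{tab:stats}
\centering
\begin{tabular}{llcc}
\toprule
Method & Statistic & Value & $\eta(\theta)$\\
\midrule
Score & $\Rsc$ & $Z/v$ & $\frac12+\theta$\\[2pt]
Wald (Expected) & $\Rwe$ & $v\hat z$ & $\frac12+\theta$\\[2pt]
Likelihood Ratio & $\Rlr$ & $\mathrm{sgn}(\hat z)\sqrt{2L(\hat z)}$ & $\max\{\frac12+\theta,\ \frac14+\frac32\theta\}$\\
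\bottomrule
\end{tabular}
\end{table}

For a statistic $R$ computed with template $s$, let $S_n(r)=S_n(r;s)=P(R>r)$ be the exact $p$-value. With $\Phi$ and $\phi$ the standard normal distribution function and density, the formal Edgeworth approximation of order $k$ is
\[
G_{n,k}(r)=1-\Phi(r)+\phi(r)\sum_{j=1}^{k-1}n^{-j/2}P_j(r).
\]
The polynomials $P_j$ depend on finitely many moments of the same template $s$, so no misspecification is involved. The cases $k=3$, and $k=4$ for LR, are those of~\cite{vt}.

Fix an interval $\mJ=[r_0,r_1]$ with $0<r_0<r_1$, for instance $[4.5,5.5]$, and let $\|\cdot\|_\mJ$ be the supremum norm on it. Since $S_n$ stays away from zero on $\mJ$, all rates below hold for relative errors as well.

We call a reference pair $(s_0,b)$ \emph{regular} if $Y_0=s_0/b-1$ is bounded and its law, restricted to some interval $I_0$, has a density lying between two positive constants. On a flat background on $[0,1]$, every non-constant analytic $s_0$ is regular: choose a compact $I_0$ in the range of $Y_0$ that avoids the critical values. This includes the truncated Gaussian of~\cite{vt}.

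\begin{theorem}\label{thm:main}
Let $(s_0,b)$ be regular, let $\theta>0$, and let $R$ and $\eta=\eta(\theta)$ be as in Table~\ref{tab:stats}. Denote by $\mS_n$ the set of probability densities $s$ with $|s-s_0|\le n^{-\theta}b$.
\begin{enumerate}
\item[(a)] For every $k\ge1$, uniformly over $s\in\mS_n$,
\begin{equation}\label{eq:upper}
\|S_n-G_{n,k}\|_\mJ=O(n^{-k/2}+n^{-\eta}).
\end{equation}
\item[(b)] For every $K\ge2$ there are $c>0$ and, for large $n$, templates $s_n\in\mS_n$ with the following properties. The ratio $s_n/b$ takes $O(n^\theta)$ values, and $s_n$ has exactly the same moments $\mu_2,\dots,\mu_K$ as $s_0$. For every $B$ and all $n\ge n_0(B)$,
\begin{equation}\label{eq:lower}
\|S_n(\cdot\,;s_n)-G\|_\mJ\ge c\,n^{-\eta}\qquad\text{whenever } |G'|,|G''|\le B \text{ on } \mJ.
\end{equation}
\item[(c)] For all sufficiently large $K$,
\[
\inf_{\mathcal G}\ \sup_{s\in\mS_n}\ \sup_{r\in\mJ}\ \bigl|S_n(r;s)-\mathcal G(n,r,\mu_2,\dots,\mu_K)\bigr|\ \asymp\ n^{-\eta},
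\]
where the infimum runs over all functions $\mathcal G$. The lower bound holds for every $K$.
\end{enumerate}
\end{theorem}

The function $G$ in \eqref{eq:lower} may depend on the entire template. Thus part (b) also rules out smooth approximations that are not based on moments, such as $1-\Phi(\tilde R(r))$ for a normalizing transformation $\tilde R$ with two bounded derivatives. The next result concerns signals that do not change with $n$.

\begin{theorem}\label{thm:holder}
Let $b$ be uniform on $[0,1]$, let $0<\beta<1$, and put $\theta=\beta/(1-\beta)$. Let $R$ and $\eta=\eta(\theta)$ be as in Table~\ref{tab:stats}.
\begin{enumerate}
\item[(a)] The bound \eqref{eq:upper} holds for every non-constant $\beta$-H\"older density $s$.
\item[(b)] Arbitrarily close to any truncated Gaussian in the $\beta$-H\"older norm, there is a positive density $s$ such that
$\limsup_n n^{\eta'}\|S_n-G_{n,k}\|_\mJ=\infty$ for all $k$ and all $\eta'>\eta$.
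\end{enumerate}
\end{theorem}

Solving $\eta(\theta)\ge k/2$ gives the thresholds in Table~\ref{tab:thresholds}.

\begin{table}[tbh]
\caption{Smallest $\theta$ for which the error of $G_{n,k}$ is $O(n^{-k/2})$ uniformly over $\mS_n$, and smallest $\beta$ for which it is $O(n^{-k/2})$ for every signal in Theorem~\ref{thm:holder}(a).}\label{tab:thresholds}
\centering
\begin{tabular}{ccccc}
\toprule
& \multicolumn{2}{c}{$\Rsc$ and $\Rwe$} & \multicolumn{2}{c}{$\Rlr$}\\
Order & $\theta$ & $\beta$ & $\theta$ & $\beta$\\
\midrule
$3$ & $1$ & $1/2$ & $5/6$ & $5/11$\\
$4$ & $3/2$ & $3/5$ & $7/6$ & $7/13$\\
$k\ge2$ & $(k-1)/2$ & $(k-1)/(k+1)$ & $(2k-1)/6$ & $(2k-1)/(2k+5)$\\
\bottomrule
\end{tabular}
\end{table}

The exponents have a simple heuristic explanation. Moving the template by $\delta=n^{-\theta}$ can force a normalized sum onto a lattice of spacing $\eps\delta$, which creates jumps of that size in its distribution function. The score and Wald tests are decided by a single such sum. For LR, maximization over $z$ adds to the sum a squared Gaussian variable of size $\eps^2$. When $\delta<\eps$ this blurs the lattice, but the square-root singularity of its distribution lets a fraction $(\delta/\eps)^{1/2}$ of the jump survive. The main difficulty in the upper bound is to show that a template cannot do worse by being close to many lattices at once.

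%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Accuracy of the Approximated $\bm p$-Values}\label{sec:upper}

Parts (a) of both theorems use only one property of the template. Put $\delta=n^{-\theta}$. Suppose that, for fixed $M\ge1$, $c_0>0$, $p\ge0$, and a fixed interval $I\subset[-1,M]$ with $0<|I|\le1$,
\begin{equation}\label{eq:A}
-1\le Y\le M,\qquad P(Y\in I')\ge c_0|I'|^{1+p}\quad\text{for all intervals } I'\subset I \text{ with } |I'|\ge\delta/c_0 .
\end{equation}
Members of $\mS_n$ satisfy this with $p=0$, and hence with any $p$, because $P(Y\in I')\ge c(|I'|-2\delta)$ for $I'\subset I_0$. A non-constant $\beta$-H\"older signal satisfies it with $1+p=1/\beta$, that is, $p=1/\theta$. Indeed, if $I$ lies in the range of $Y$, then $Y$ stays in $I'$ within distance $c|I'|^{1/\beta}$ of a point where it equals the midpoint of $I'$. It therefore suffices to prove \eqref{eq:upper} under \eqref{eq:A} with $p=1/\theta$.

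Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. They do not depend on $n$ or on the particular template satisfying \eqref{eq:A}. Lengthening an expansion of order $k$ changes it by $O(n^{-k/2})$, so we may take $k$ as large as we like. A quantity is called \emph{negligible} if it is $O(n^{-A})$, where $A$ can be made arbitrarily large by the choice of $k$.

Condition \eqref{eq:A} keeps $v$ away from zero. More generally, it makes the covariance matrix of $(Y,\dots,Y^{k+1})$ uniformly nonsingular, since a polynomial with unit coefficient norm stays away from zero on a subinterval of $I$ of length $c$. By Hoeffding's inequality, the event
\[
\mE=\{|Z|\le\log n,\ \ |m_j-\mu_j|\le\eps\log n\ \text{ for } 2\le j\le k+1\}
\]
fails with probability at most $Ce^{-c\log^2n}$. On $\mE$ we have $L'(0)=Z$ and $L''(z)=-v^2+O(\eps\log^2n)$ for $|z|\le\log^2n$. Hence $\hat z$ exists, $|\hat z|\le C\log n$, and $R=Z/v+o(1)$. We redefine $R=0$ outside $\mE$, which changes $S_n$ negligibly.

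Two standard facts will be used.
\begin{description}
\item[Smoothing inequality] \cite[sec.~XVI.3]{feller}. Let $\nu$ be a finite positive measure, and $\nu'$ a signed measure of the same mass with density bounded by $B$ and finite first moment. For every $T>0$, their distribution functions differ by at most
$\pi^{-1}\int_{-T}^T|\hat\nu(t)-\hat\nu'(t)|\,dt/|t|+24B/(\pi T)$.
\item[Expansion of characteristic functions] \cite[sec.~9]{br}. Consider a normalized sum of $n$ i.i.d.\ centered vectors, uniformly bounded and with uniformly nonsingular covariance. For $|t|\le c\sqrt n$, its characteristic function, and each fixed derivative of it, differs from its formal expansion through $\eps^{k-1}$ by at most $C\eps^ke^{-c|t|^2}$.
\end{description}
The second fact shows that the error $\Delta=S_n-G_{n,k}$ has essentially no low-frequency component. The routine proof is in Appendix~\ref{app:low}.

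\begin{lemma}\label{lem:low}
The integral of $|\hat\Delta(t)|$ over $|t|\le n^{1/4}$ is negligible. So is $\E\psi(R)+\int\psi\,G_{n,k}'$, provided that $\psi'$ is supported in a fixed bounded interval and $|\psi^{(j)}|\le C_jn^{j/8}$ for all $j$.
\end{lemma}

\subsection{Resonances}

For a real function $f$ on $[-1,M]$ define $\|f\|=\sup|f'|$ and
\[
N(f)^2=n\bigl(1-|\E e^{if(Y)}|^2\bigr)=\frac n2\,\E\bigl|e^{i(f(Y_1)-f(Y_2))}-1\bigr|^2 .
\]
These two expressions give
\begin{equation}\label{eq:N}
\bigl|\E e^{i\sum f(Y_i)}\bigr|\le e^{-N(f)^2/2},\qquad N(f\pm g)\le N(f)+N(g),\qquad N(f)\le C\sqrt n\,\|f\|.
\end{equation}
We think of $f$ as a \emph{resonance} when $N(f)$ is small. Put
\[
h_a(y)=a^{-1}\log(1+ay),\qquad h_0(y)=y .
\]
For $\lambda,\lambda'>0$ and $a,a'\in[0,1/2]$,
\begin{equation}\label{eq:dist}
\|\lambda h_a-\lambda'h_{a'}\|\asymp|\lambda-\lambda'|+\lambda|a-a'|,
\end{equation}
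where the lower bound follows by evaluating the derivative at $y=0$ and $y=1$.

Let $\mathcal F$ consist of the functions with $f'(y)=P(y)/\prod_{j=1}^4(1+a_jy)$, where $P$ is a polynomial of degree at most four and $a_j\in[0,1/2]$. This class contains the multiples of $y/(1+ay)$ and all linear combinations of four functions $h_a$, for $a\in[0,1/2]$.

\begin{lemma}\label{lem:gap}
Under \eqref{eq:A}, if $f\in\mathcal F$ and $0<\|f\|\le\pi c_0/\delta$, then $N(f)^2\ge cn\min\{\|f\|^2,\|f\|^{-p}\}$.
\end{lemma}

\begin{proof}
The denominator of $f'$ lies between two positive constants, and all norms on quartic polynomials are equivalent. Hence $|f'|\ge c\|f\|$ on an interval $I_1\subset I$ of length at least $c$. With $\vartheta=\arg\E e^{if(Y)}$,
\[
N(f)^2/n\ge 1-|\E e^{if(Y)}|=\E[1-\cos(f(Y)-\vartheta)].
\]
If $\|f\|$ exceeds a large constant, then $f(I_1)$ contains at least $c\|f\|$ disjoint intervals of length $\pi$ on which the cosine is nonpositive. The preimage of each in $I_1$ has length at least $\pi/\|f\|\ge\delta/c_0$, and so has probability at least $c\|f\|^{-1-p}$. Otherwise, $f(I_1)$ contains an interval of length $c\|f\|$ at distance at least $c\|f\|$ from $\vartheta+2\pi\ZZ$. Its preimage has probability at least $c$, and the integrand there is at least $c\|f\|^2$.
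\end{proof}

For $p=1/\theta$ and $u\ge1$, the lemma yields a dichotomy for $f\in\mathcal F$:
\begin{equation}\label{eq:gap}
N(f)\le4u\quad\Longrightarrow\quad \|f\|\le\kappa:=Cu\eps\quad\text{or}\quad\|f\|\ge2\Lambda,\qquad \Lambda:=cn^\theta u^{-2\theta}.
\end{equation}
We use it for $u=1,2,4,\dots$ up to $u_n=n^{1/(16+16\theta)}$. In this range $\kappa\le Cn^{-7/16}$ and $\Lambda\to\infty$.

\subsection{Flat boundaries: score, Wald, and LR with $\bm{\theta<1/2}$}\label{sec:flat}

Let $r$ range over a compact neighborhood $\mJ'\subset(0,\infty)$ of $\mJ$, and put $z_r=r/v$ and $a=\eps z_r$. We compare $\{R>r\}$ with the event $\{\eps\sum g(Y_i)>t_r\}$, where
\begin{equation}\label{eq:g}
(g(y),\,t_r)=\begin{cases}(y,\ rv)&\text{for }\Rsc,\\ (y/(1+ay),\ 0)&\text{for }\Rwe,\\ (h_a(y),\ rv/2)&\text{for }\Rlr.\end{cases}
\end{equation}
For the score the two events coincide on $\mE$. The same is true for Wald, because $\hat z>z_r$ exactly when $L'(z_r)>0$. For LR, introduce
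\begin{equation}\label{eq:U}
U(z)=\frac{L(z)-r^2/2}{z}=\eps\sum_{i=1}^nh_{\eps z}(Y_i)-\frac{r^2}{2z},\qquad 0<z\le\log^2n .
\end{equation}
On $\mE$, we have $\Rlr>r$ if and only if $\max U>0$, and
\[
U'(z)=\frac{r^2}{2z^2}-\frac{v^2}2+O\bigl(\eps(z+\log n)\bigr).
\]
Thus $U'(z)$ has the sign of $z_r-z$ unless $|z-z_r|\le C\eps\log n$, in which case $|U'(z)|\le C\eps\log n$. It follows that $0\le\max U-U(z_r)\le C\eps^2\log^2n$. So the two events agree up to a shift of $t_r$ by $C\eps^2\log^2n$, which is $o(\eps\delta)$ when $\theta<1/2$.

By the two standard facts and \eqref{eq:N}, the distribution function of $\eps\sum g(Y_i)$ differs from its own Edgeworth expansion of order $k$ by at most
\begin{equation}\label{eq:flat}
C\eps^k+C\eps\delta+C\int_c^{1/\delta}e^{-N(\lambda g)^2/2}\,\frac{d\lambda}\lambda .
\end{equation}
Consider the set of $\lambda\in[c,1/\delta]$ with $N(\lambda g)\le u$. Since $\|g\|\asymp1$, it lies in $[c\Lambda,1/\delta]$ by \eqref{eq:gap}. Applying \eqref{eq:gap} to differences shows that its part in any interval of length $c\Lambda$ has diameter at most $C\kappa$. Its measure with respect to $d\lambda/\lambda$ is therefore at most
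\[
C\Bigl(1+\frac1{\delta\Lambda}\Bigr)\frac\kappa\Lambda\le Cu^{1+4\theta}\eps\delta .
\]
Sum over dyadic $u\le u_n$ with weights $Ce^{-u^2/8}$. The remaining $\lambda$ contribute negligibly, so \eqref{eq:flat} is $O(\eps\delta)$.

The cumulants of $g(Y)$ are smooth in $r$, with derivatives bounded uniformly in $n$. So is the mean $\sqrt n\,\E g(Y)$, because $\E Y=0$. Hence $\Delta=\Delta_1+\Delta_2$ on $\mJ'$, where each derivative of $\Delta_1$ is uniformly bounded and $|\Delta_2|\le C\eps\delta$.

It remains to bound $\Delta_1$. Convolve $\Delta$ with $n^{1/4}\psi(n^{1/4}\,\cdot)$, where $\hat\psi$ is smooth, supported in $[-1,1]$, and equal to 1 near zero. The result is negligible by Lemma~\ref{lem:low}. On $\mJ$ it also equals $\Delta_1+O(\eps\delta)$, because $\psi$ decays rapidly and all its moments of positive order vanish. Thus $\|\Delta\|_\mJ\le C\eps\delta$, as required.

\subsection{The curved boundary: LR with $\bm{\theta\ge1/2}$}

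Now $R=\Rlr$ and $\eta=\frac14+\frac32\theta$. The next lemma, proved in Appendix~\ref{app:linear}, replaces the maximum over $z$ by an oscillatory integral. Write $\bm m=(Z,m_2,\dots,m_{k+1})$.

\begin{lemma}\label{lem:linear}
Let $w$ and $\chi$ be smooth functions with compact support in $(0,\infty)$, with $\chi=1$ near the support of $w$. There is a function $F(z,\bm m)$, vanishing when $\chi(vz)=0$, such that for $n^{1/8}\le\tau\le n^{1+2\theta}$, up to a negligible error,
\begin{equation}\label{eq:linear}
\E\bigl[w(R)e^{i\tau R^2/2}\bigr]=e^{i\pi/4}\sqrt{\frac\tau{2\pi}}\int\E\bigl[F(z,\bm m)e^{i\tau L(z)}\bigr]\,dz .
\end{equation}
On $\mE$ we have $F=v\chi(vz)w(Z/v)+o(1)$ uniformly. Moreover, $F$ is uniformly bounded, and for every real $f$ and every $A$,
\begin{equation}\label{eq:decay}
\bigl|\E\bigl[F(z,\bm m)e^{i\sum f(Y_i)}\bigr]\bigr|\le C_A(1+N(f))^{-A}.
\end{equation}
\end{lemma}

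The phase in \eqref{eq:linear} is $\tau L(z)=\sum\lambda h_a(Y_i)$, with $a=\eps z$ and $\lambda=\tau a$. We must therefore control a two-parameter set of resonances. Their separation alone does not suffice when $\theta$ is large, and we also use the fact that signed sums of four resonances are resonances. The following count is proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
Let $0<\kappa<\Lambda$, $D\ge1$, $\kappa D^2\le\Lambda$, and $0<a_*\le1/2$. Let $\mathcal A\subset[D\Lambda,2D\Lambda]\times[0,a_*]$ be measurable. Suppose that for any four points $(\lambda_j,a_j)\in\mathcal A$, not necessarily distinct, the functions $f_j=\lambda_jh_{a_j}$ satisfy
\[
\|f_1-f_2-f_3+f_4\|\notin(\kappa,\Lambda).
\]
Then the area of $\mathcal A$ is at most $C(1+a_*\sqrt D)\,\kappa^2/\Lambda$.
\end{lemma}

Choose $w\ge0$ equal to 1 near $\mJ$. For $r\in\mJ$, the function $(1-w(x))1\{x>r\}$ is smooth and does not depend on $r$, so Lemma~\ref{lem:low} accounts for its expectation. It remains to compare $\nu$, the law of $R^2/2$ weighted by $w(R)$, with its Edgeworth counterpart $\nu'$.

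By Lemma~\ref{lem:low}, $\hat\nu(\tau)-\hat\nu'(\tau)$ is negligible for $|\tau|\le n^{1/8}$. In particular, a negligible rescaling of $\nu'$ makes the masses equal, after which the difference is also $O(|\tau|)$. For $|\tau|\ge n^{1/8}$, $\hat\nu'(\tau)$ is negligible, because $\nu'$ has a uniformly smooth density of compact support. The smoothing inequality with $T=n^\eta$ and Lemma~\ref{lem:linear} give
\[
\|\Delta\|_\mJ\le Cn^{-\eta}+C_A\int_{n^{1/8}}^{n^\eta}\!\int_c^C\tau^{-1/2}(1+N(\lambda h_a))^{-A}\,dz\,d\tau .
\]
Since $d\tau\,dz=d\lambda\,da/(a\eps)$ and $a\asymp\eps$, the double integral is at most
\begin{equation}\label{eq:double}
Cn^{3/4}\iint\lambda^{-1/2}(1+N(\lambda h_a))^{-A}\,d\lambda\,da,
\end{equation}
taken over $cn^{-3/8}\le\lambda\le Cn^{3\theta/2-1/4}$ and $0\le a\le C\eps$.

Fix a dyadic $u\le u_n$ and consider the set where $N(\lambda h_a)\le u$. We have $\kappa<\lambda\le\|\lambda h_a\|\le2\lambda$, so \eqref{eq:gap} forces $\lambda\ge\Lambda$. Split the set into $O(\log n)$ pieces $D\Lambda\le\lambda\le2D\Lambda$, with $D=1,2,4,\dots$. Each nonempty piece has
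\[
\kappa D^2/\Lambda\le C\kappa\,n^{3\theta-1/2}/\Lambda^3\le Cu^{1+6\theta}/n\le1,
\]
and satisfies the four-point hypothesis by \eqref{eq:N} and \eqref{eq:gap}. Lemma~\ref{lem:count} yields
\[
\iint_{N\le u}\lambda^{-1/2}\,d\lambda\,da\le C\kappa^2\Lambda^{-3/2}\sum_D(D^{-1/2}+\eps)\le Cu^{2+3\theta}n^{-1-3\theta/2}.
\]
Take $A$ large and sum over $u$ with weights $Cu^{-A}$. The region $N>u_n/2$ contributes $O(n^{-\eta})$ to \eqref{eq:double} once $A$ is large enough. Hence \eqref{eq:double} is $O(n^{-1/4-3\theta/2})$. This proves Theorems~\ref{thm:main}(a) and~\ref{thm:holder}(a).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An Extremal Example}\label{sec:example}

\subsection{A staircase with prescribed moments}

Let $r$ be the midpoint of $\mJ$. Take $v$ from the reference model, and define $z_r$, $a$, and $g$ as in \eqref{eq:g}. Note that $g'\to1$ uniformly on bounded sets. Put $\omega=c_1\delta$ for a small constant $c_1$. We use two versions of a rounding map $q$.
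\begin{description}
\item[Step version.] Set $q(x)=\omega\lceil x/\omega\rceil$.
\item[Continuous version.] Divide each cell $[j\omega,(j+1)\omega]$ into $n$ equal parts. On this cell let $q$ rise linearly from $(j+1)\omega$ to $(j+2)\omega$ across the $l$-th part, whose interior we call a \emph{ramp}, and be constant on either side. Choose $l$ so that $g(Y_0)$ falls on a ramp with probability at most $1/n$.
\end{description}
In both cases $Q=g^{-1}\circ q\circ g$ satisfies $y\le Q(y)\le y+3\omega$.

Choose smooth functions $\varphi_1,\dots,\varphi_K$, supported in the interior of $I_0$, with
\[
\E[jY_0^{j-1}\varphi_i(Y_0)]=1\{i=j\},\qquad 1\le i,j\le K.
\]
Polynomials multiplied by one nonnegative bump function will do, since the corresponding Gram matrix is positive definite. For $t\in\mathbb R^K$ set
\[
Y^{(t)}=Q\Bigl(Y_0+\sum_{i=1}^Kt_i\varphi_i(Y_0)\Bigr),\qquad \Gamma(t)=\bigl(\E(Y^{(t)})^j-\E Y_0^j\bigr)_{j\le K}.
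\]
For small $t$, the map $y\mapsto y+\sum t_i\varphi_i(y)$ is a diffeomorphism of $I_0$ with derivative close to 1, and is the identity outside $I_0$. The argument of $Q$ thus still has a density between two positive constants on $I_0$. It follows that $\Gamma$ is continuous in both versions.

Taylor's formula gives $\Gamma(t)=t+O(|t|^2+\omega)$. Hence $t\mapsto t-\Gamma(t)$ maps a ball of radius $C\omega$ into itself, and Brouwer's theorem provides a zero $t$ of $\Gamma$ in that ball. For this $t$ put
\[
Y=Y^{(t)},\qquad s_n=(1+Y)\,b .
\]
Since $Y\ge-1$ and $\E Y=0$, this is a probability density. It has the required moments, and in particular the same $v$ as $s_0$. Also $|Y-Y_0|\le C\omega\le\delta$ if $c_1$ is small, so $s_n\in\mS_n$.

In the step version $Y$ takes $O(n^\theta)$ values and $g(Y)\in\omega\ZZ$. For the Gaussian example of~\cite{vt}, $s_n$ is then a histogram with $O(n^\theta)$ bins. In the continuous version $g(Y)\in\omega\ZZ$ unless the observation falls on a ramp, which has probability at most $C/n$. We prove \eqref{eq:lower} for both versions together.

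\subsection{Lower bound for flat boundaries}

With probability at least $(1-C/n)^n\ge c$, no observation falls on a ramp. Condition on this event. The variables $g(Y_i)$ remain i.i.d., with mean $O(\eps)$ and variance $v^2+o(1)$. Their law puts mass at least $c\omega$ on each of at least $c/\omega$ consecutive points of $\omega\ZZ$. It therefore has a discrete uniform component of weight $c$, and summing the geometric series for that component gives
\[
|\E e^{i\lambda g(Y)}|\le1-c\min\{\lambda^2,1\},\qquad|\lambda|\le\pi/\omega .
\]
Fourier inversion over this period and dominated convergence show that, uniformly in $x\in\omega\ZZ$,
\[
P\Bigl(\sum g(Y_i)=x\Bigr)=\frac{\omega\eps}v\Bigl[\phi\Bigl(\frac{x-n\E g(Y)}{v\sqrt n}\Bigr)+o(1)\Bigr].
\]
Removing the conditioning, every $x\in\omega\ZZ$ with $|x|\le C\sqrt n$ carries probability at least $c\eps\delta$.

For the score, take $x$ nearest to $rv\sqrt n$. For Wald, take $x=0$. In either case $R$ has an atom of mass at least $c\eps\delta$ at $r+o(1)$.

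For LR with $\theta<1/2$, take $x$ nearest to $rv\sqrt n/2$. When $\sum g(Y_i)=x$, the value $L(z_r)=ax=r^2/2+O(\eps)$ is fixed. On $\mE$ we also have
\[
L(z_r)=z_rZ-r^2/2+O(\eps\log n),\qquad L'(z_r)=Z-rv+O(\eps\log n).
\]
Together these give $L'(z_r)=O(\eps\log n)$, and so $0\le L(\hat z)-ax\le C\eps^2\log^2n$.

In all three cases, $S_n$ drops by at least $c\eps\delta$ across an interval of length $o(\eps\delta)$ near $r$. A function with bounded derivative changes there by $o(\eps\delta)$, which proves \eqref{eq:lower}.

\subsection{Lower bound for the curved boundary}

Let $R=\Rlr$ and $\theta\ge1/2$. Put $\lambda_0=2\pi/\omega$, $\tau_0=\lambda_0/a$, and $f_0=\lambda_0h_a$. Off the ramps $e^{if_0(Y)}=1$. Hence $N(f_0)\le C$, and $\zeta_n=(\E e^{if_0(Y)})^n$ satisfies $|\zeta_n|\ge c$.

Take $w$ and $\chi$ as in Lemma~\ref{lem:linear}, supported within a small distance $c_2$ of $r$, with $w(r)=1$. Take a smooth $\psi$ supported within $c_2$ of 1, with $\psi(1)=1$. Our test function is
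\[
H(x)=w(x)\int\psi(\tau/\tau_0)\,\tau^{-1/2}e^{i\tau(x^2-r^2)/2}\,d\tau=w(x)\sqrt{\tau_0}\;\Theta'\bigl(\tau_0(x^2-r^2)/2\bigr),
\]
where $\Theta$ is a fixed Schwartz function. For $G$ as in \eqref{eq:lower}, we have
\begin{equation}\label{eq:H}
\int|H'|\le C\sqrt{\tau_0},\qquad \Bigl|\int HG'\Bigr|\le CB\tau_0^{-3/2},
\end{equation}
the second bound following from one integration by parts. We claim that
\begin{equation}\label{eq:claim}
|\E H(R)|\ge c/\lambda_0 .
\end{equation}
Since $\E H(R)+\int HG'=\int H'(S_n-G)$ and $\tau_0^{-3/2}=o(1/\lambda_0)$, the claim and \eqref{eq:H} give
\[
\|S_n-G\|_\mJ\ge c\lambda_0^{-1}\tau_0^{-1/2}\ge cn^{-1/4-3\theta/2},
\]
which is \eqref{eq:lower}.

To prove the claim, apply \eqref{eq:linear} and substitute $\tau z=\lambda_0\sqrt n+t_1$ and $z=z_r+t_2/\lambda_0$. With $U$ as in \eqref{eq:U},
\begin{equation}\label{eq:EH}
\lambda_0\,\E H(R)=\frac{e^{i\pi/4}}{\sqrt{2\pi}}\iint\frac{\psi(\tau/\tau_0)}z\,\E\bigl[F(z,\bm m)e^{i\tau zU(z)}\bigr]\,dt_1\,dt_2+o(1).
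\end{equation}
The function $f=\tau\eps z\,h_{\eps z}$ satisfies $\|f-f_0\|\asymp\eps|t|$ by \eqref{eq:dist}. On the domain of integration, $\|f-f_0\|\le Cc_2\lambda_0\le\pi c_0/\delta$ if $c_2$ is small. Lemma~\ref{lem:gap} with $p=0$ and \eqref{eq:N} then give
\[
N(f)\ge N(f-f_0)-N(f_0)\ge c\min\{|t|,\sqrt n\}-C .
\]
The domain has polynomial size in $n$. By \eqref{eq:decay} with $A$ large, the integrand in \eqref{eq:EH} is therefore bounded by $C(1+|t|)^{-3}$, and we may evaluate it for fixed $t$.

Put $W=\sqrt n(m_2-v^2)$. Expanding the logarithms in \eqref{eq:U}, we find on $\mE$, for $z=z_r+o(1)$,
\[
U(z)=Z-rv+o(1),\qquad \sqrt n\,U'(z_r)=d_1-W/2+o(1),\qquad U''(z)=-r^2/z_r^3+o(1),
\]
where $d_1=\frac23z_r\E Y_0^3$. Because $\theta\ge1/2$, the ratio $r^2\sqrt n/(2z_r^3\lambda_0)$ has a finite limit $d_2$. Consequently,
\[
\tau zU(z)=\sum_{i=1}^nf_0(Y_i)-\frac{\tau_0r^2}2+t_1(Z-rv)+t_2\Bigl(d_1-\frac W2\Bigr)-d_2t_2^2+o(1).
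\]
Modulo $2\pi$, the first sum depends only on the observations that fall on ramps, and their number is bounded in probability. Conditionally on them, the other observations are i.i.d., with moments within $O(1/n)$ of those of $Y$. So $(Z,W)$ converges conditionally to a centered normal pair $(Z_\infty,W_\infty)$. Its covariance is that of $(Y_0,Y_0^2)$, which is nonsingular.

The double integral in \eqref{eq:EH} thus equals $(v/z_r)\,e^{-i\tau_0r^2/2}\zeta_n\,\mathcal I+o(1)$, where
\[
\mathcal I=\iint\E\bigl[w(Z_\infty/v)\,e^{it_1(Z_\infty-rv)+it_2(d_1-W_\infty/2)}\bigr]e^{-id_2t_2^2}\,dt_1\,dt_2 .
\]
Fourier inversion in $t_1$ gives
\[
\mathcal I=\frac{2\pi\phi(r)}v\int\exp\bigl\{id_3t_2-(d_4/2+id_2)t_2^2\bigr\}\,dt_2,
\]
where $d_3$ and $d_4>0$ are the mean and variance of $d_1-W_\infty/2$ given $Z_\infty=rv$. This Gaussian integral is nonzero, which proves \eqref{eq:claim} and completes Theorem~\ref{thm:main}(b).

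For part (c), observe that $s_0$ belongs to $\mS_n$ for every $\theta$. By part (a), its $p$-value is within $o(n^{-\eta})$ of a long Edgeworth expansion. Taking that expansion as $G$ in \eqref{eq:lower} gives
\[
\|S_n(\cdot\,;s_n)-S_n(\cdot\,;s_0)\|_\mJ\ge cn^{-\eta}.
\]
A function of the moments returns the same answer for both templates, so it errs by at least half this amount for one of them. The upper bound in (c) is part (a) with $k\ge2\eta$.

\subsection{A fixed continuous signal}

We now prove Theorem~\ref{thm:holder}(b), with $\theta=\beta/(1-\beta)$. All balls are taken among probability densities, in the $\beta$-H\"older norm. A positive Lipschitz density is a limit in this norm of its normalized Bernstein polynomials, because they converge uniformly and have bounded Lipschitz constants. We may therefore start from a ball that has a polynomial center, lies as close as we like to the Gaussian, and contains only positive non-constant densities.

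At stage $j$, use the center of the current ball as the reference $s_0$, which is regular. Apply the continuous construction with exponent $\theta+1/j$, and with $\mJ$ replaced by a compact interval in its interior. The difference $s_n-s_0$ is bounded by $\delta=n^{-\theta-1/j}$ and has Lipschitz constant at most $Cn$. Its H\"older norm is at most $C\delta^{1-\beta}n^\beta\to0$. We can thus fix $n=n_j\ge j$ so large that $s_n$ is interior to the ball and \eqref{eq:lower} holds with $B=j$. We also require its right side to exceed $2n^{-\eta(\theta+2/j)}+2P(\mE^c)$.

For this fixed $n$, on the event $\mE$ defined for $s_n$, the statistic $R$ is continuous in the template with respect to the supremum norm, uniformly over samples. This follows from the strong concavity of $L$. If $R$ moves by at most a small $\iota$ on $\mE$, then the lower bound persists on the larger interval $\mJ$, reduced by at most $j\iota+2P(\mE^c)$. Hence every $s$ in some ball about $s_n$ satisfies
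\begin{equation}\label{eq:stage}
\|S_{n_j}(\cdot\,;s)-G\|_\mJ\ge n_j^{-\eta(\theta+2/j)}\qquad\text{whenever }|G'|,|G''|\le j .
\end{equation}
Inside both this ball and the current one, choose the next closed ball, with a polynomial center and radius below $1/j$.

The nested balls have a common point $s$, which satisfies \eqref{eq:stage} for every $j$. For fixed $k$, its expansions $G_{n,k}$ have uniformly bounded derivatives. Since $\eta(\cdot)$ is continuous, Theorem~\ref{thm:holder}(b) follows.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

Adding terms to the expansions of~\cite{vt} improves their worst-case accuracy over $\mS_n$ until the rate $n^{-\eta(\theta)}$ is reached. Beyond that point neither further moments nor a different smooth formula can help. On the positive side, consider a regular Lipschitz signal on a flat background, replaced by its bin averages. By Theorem~\ref{thm:main}(a), bins of width $cn^{-5/6}$ guarantee third-order accuracy for LR, while the corresponding guarantee for score and Wald uses width $c/n$.

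This gives a further reason to prefer LR, separate from the cumulant property discussed in~\cite{vt,mykland}. The formal cumulants cannot detect the effect, since those of the extremal template agree with those of the smooth one to any prescribed order.

Some limitations should be kept in mind. The lower bounds are worst-case statements. The steps of the extremal template are tuned to the statistic, the sample size, and the threshold, and an equal-width binning of a particular shape may do much better. We have determined orders of magnitude rather than constants, so no numerical error bound at a given $n$ is implied. Finally, the observed Wald statistic and its variants, nuisance parameters, and the look elsewhere effect are not treated here.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Expansion at Low Frequencies}\label{app:low}

We prove Lemma~\ref{lem:low}. Truncate the log-likelihood ratio to
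\[
L^*(z)=zZ-\sum_{j=2}^{k+1}(-\eps)^{j-2}m_j\frac{z^j}j .
\]
Let $z^*$ be its local maximizer near $Z/m_2$, and let $R^*$ be the resulting statistic. On $\mE$ and for $|z|\le\log^2n$, the difference $L-L^*$ and its derivative are negligible. By strong concavity, so is $R-R^*$. The implicit function theorem, applied in the variable $\alpha=\eps z$, gives
\[
R^*=Z\,\Psi(\eps Z,m_2,\dots,m_{k+1}).
\]
Here $\Psi$ is smooth, with uniformly bounded derivatives, when its first argument is small, $m_2$ is bounded below, and the $m_j$ are bounded. It equals $1/v$ at $\bm\mu=(0,\mu_2,\dots,\mu_{k+1})$.

Let $\bm W$ be the normalized sum of the vectors $(Y_i^j-\mu_j)_{1\le j\le k+1}$. Then
\[
e^{itR^*}=e^{itZ/v}\exp\bigl\{itZ\bigl(\Psi(\bm\mu+\eps\bm W)-1/v\bigr)\bigr\}.
\]
Expand the last factor through $\eps^{k-1}$. On $\mE$ the remainder is $O\bigl([(1+|t|)\eps\log^2n]^k\bigr)$, which is negligible for $|t|\le n^{1/4}$. The coefficients are polynomials in $t$ and $\bm W$, so the restriction to $\mE$ can be dropped when taking expectations.

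Each resulting term is a polynomial in $t$ times a derivative of the characteristic function of $\bm W$ at $(t/v,0,\dots,0)$. Insert the expansion of these derivatives and collect powers of $\eps$ through $\eps^{k-1}$. This is the formal calculation that defines the Edgeworth series, and it produces the Fourier transform of $-G_{n,k}'$ with a negligible error. Thus $|t\hat\Delta(t)|$ is negligible for $|t|\le n^{1/4}$. Also $|\hat\Delta|\le\int|\Delta|\le C\log n$, because $|R|\le C\log n$. The first assertion follows.

For the second assertion, write $\E\psi(R)+\int\psi\,G_{n,k}'=\int\psi'\Delta$ and apply Parseval's identity. The Fourier transform of $\psi'$ is $O(n^{1/8})$. By repeated integration by parts, its absolute value has a negligible integral over $|t|>n^{1/4}$. \qed

\section{Integral Representation for $\Rlr$}\label{app:linear}

We prove Lemma~\ref{lem:linear} by the method of stationary phase. Regard $\bm m$ as a free parameter with $|Z|\le C_1$, $|m_2-v^2|\le c_3$, and $|m_j|\le2M^j$, where $C_1$ is large and $c_3$ is small. On any fixed bounded range of $z$ we have $(L^*)''=-m_2+O(\eps)$. Moreover,
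\[
z^*=Z/m_2+O(\eps),\qquad R^*=Z/\sqrt{m_2}+O(\eps).
\]
Define
\[
\xi(z)=(z-z^*)\Bigl[-2\int_0^1(1-t)\,(L^*)''\bigl(z^*+t(z-z^*)\bigr)\,dt\Bigr]^{1/2}.
\]
Then $L^*(z)=(R^*)^2/2-\xi(z)^2/2$ and $\xi'(z)=\sqrt{m_2}+O(\eps)$. Set
\[
F(z,\bm m)=w(R^*)\,\chi(vz)\,\xi'(z)\,\chi_1(m_2,\dots,m_{k+1}),
\]
where $\chi_1$ is a smooth cutoff to the stated parameter range that equals 1 on $\mE$. As $w(R^*)$ vanishes for $|Z|$ near $C_1$, we may extend $F$ by zero. It then has support in a fixed compact set, and each of its derivatives is uniformly bounded. Its stated form on $\mE$ is immediate.

Suppose that $w(R^*)\ne0$. Since $vz^*$ is close to $R^*$ when $c_3$ is small, we have $\chi(vz)=1$ on a fixed neighborhood of $z^*$. Changing variables to $\xi$ leaves a Fresnel integral with a smooth cutoff equal to 1 near the origin. Integration by parts away from the origin gives, for every $A$,
\[
\int\chi(vz)\,\xi'(z)\,e^{i\tau L^*(z)}\,dz=e^{i\tau(R^*)^2/2}\Bigl(e^{-i\pi/4}\sqrt{2\pi/\tau}+O(\tau^{-A})\Bigr).
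\]
Multiply by $w(R^*)$. On $\mE$ we may replace $L^*$ and $R^*$ by $L$ and $R$, because $\tau$ is bounded by a fixed power of $n$. On the part of $\mE$ where $|Z|>C_1$, both $F$ and $w(R)$ vanish. Taking expectations proves \eqref{eq:linear}.

For \eqref{eq:decay}, write $F(z,\bm m)=\int\hat F(z,t)e^{it\cdot\bm m}\,dt$, where $\hat F$ decays faster than any power of $|t|$, uniformly. We have $t\cdot\bm m=\sum f_t(Y_i)$ with
\[
f_t(y)=t_1\eps y+n^{-1}\sum_{j\ge2}t_jy^j,\qquad N(f_t)\le C|t| .
\]
For $|t|\le cN(f)$, \eqref{eq:N} gives $N(f+f_t)\ge N(f)/2$, so this range contributes at most $Ce^{-N(f)^2/8}$. The remaining range contributes at most $C_A(1+N(f))^{-A}$. \qed

\section{Counting the Resonances}\label{app:count}

We prove Lemma~\ref{lem:count}. The argument counts distinct differences, as in the theory of Sidon sets~\cite{et}. To show that few differences coincide, it uses annihilating polynomials, as in Prony's method.

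Identify a point $(\lambda,a)$ with the function $\lambda h_a$. Taking $f_3=f_4$ in the hypothesis shows that no distance between points of $\mathcal A$ lies in $(\kappa,\Lambda)$. Let $\mathcal B\subset\mathcal A$ be a maximal subset with mutual distances at least $\Lambda$. The balls of radius $\kappa$ about its points cover $\mathcal A$, and by \eqref{eq:dist} each has area at most $C\kappa^2/(D\Lambda)$. It is therefore enough to show that, for a small constant $c_4$,
\begin{equation}\label{eq:strip}
\text{an $a$-interval of length $3c_4D^{-1/2}$ carries at most $CD$ points of $\mathcal B$.}
\end{equation}
In the coordinates $(\lambda/\Lambda,Da)$, the points of $\mathcal B$ are separated by a positive constant. So an $a$-interval of length at most $3/D$ carries at most $CD$ points.

Now take an interval of length $3d$, with $1/D\le d\le c_4D^{-1/2}$ and center $\bar a$. Let its left and right thirds carry $l_1$ and $l_2$ points. We consider the $l_1l_2$ pairs $(f_1,f_2)$ with $f_1$ on the left and $f_2$ on the right. Taylor expansion in $a$ gives
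\[
\bigl\|f_1-f_2-x\,h_{\bar a}-x'\,\partial_ah_{\bar a}\bigr\|\le CD\Lambda d^2\le\Lambda/4,\qquad |x|\le D\Lambda,\quad|x'|\le CD\Lambda d .
\]
Cut the rectangle of coefficients $(x,x')$ into at most $CD^2d$ squares of side $c\Lambda$. If two pairs $(f_1,f_2)$ and $(f_3,f_4)$ belong to the same square, then $f=f_1-f_2-f_3+f_4$ has $\|f\|<\Lambda$. By hypothesis, $\|f\|\le\kappa$.

Over a common denominator, the numerator of $f'(y)=\sum\pm\lambda_j/(1+a_jy)$ then has coefficients $O(\kappa)$. Hence the first four Taylor coefficients of $f'$ at zero are $O(\kappa)$. Up to sign, these are the sums $\sum\pm\lambda_ja_j^i$ for $0\le i\le3$. Therefore
\begin{equation}\label{eq:prony}
\bigl|\lambda_1P(a_1)-\lambda_2P(a_2)-\lambda_3P(a_3)+\lambda_4P(a_4)\bigr|\le C\kappa
\end{equation}
for every polynomial $P$ of degree at most three with bounded coefficients.

On the left third, $P_0(a)=(a-a_2)(a-a_4)$ satisfies $P_0\ge d^2$ and $|P_0'|\le6d$. Taking $P=(a-a_3)P_0$ in \eqref{eq:prony} gives
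\[
D\Lambda\,|a_1-a_3|\le C\kappa/d^2\le C\kappa D^2\le C\Lambda .
\]
Taking $P=P_0$ then gives
\[
d^2|\lambda_1-\lambda_3|\le C\kappa+CD\Lambda d\,|a_1-a_3|\le C\kappa/d .
\]
By separation, the pairs in one square have at most $C(1+\kappa/(\Lambda d^3))$ possible first members. The first member determines the second, since two candidates for the second would lie within $\kappa$ of each other. Using $\kappa/\Lambda\le D^{-2}$, we conclude that
\[
l_1l_2\le CD^2\Bigl(d+\frac1{(Dd)^2}\Bigr),\qquad\text{so}\qquad\min\{l_1,l_2\}\le CD\Bigl(\sqrt d+\frac1{Dd}\Bigr).
\]

Start from the interval in \eqref{eq:strip}, discard the outer third that carries fewer points, and repeat until the length is at most $3/D$. The successive values of $d$ form a geometric sequence in $[1/D,1]$ with ratio $2/3$. The last bound shows that at most $CD$ points are discarded in total, and at most $CD$ remain. This proves \eqref{eq:strip}. \qed

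\end{document}
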